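# Learning the Derivatives of a Mapping With Logistic Networks When No Sobolev Bound Is Imposed

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Gallant and White (1992) proved that a single hidden-layer network fitted by least squares learns a mapping and its derivatives, provided that training is confined to a Sobolev ball known to contain the mapping. We remove this constraint for logistic networks. If the input weights lie in a fixed ball and the width grows at a moderate rate, least squares learns the derivatives of a sufficiently smooth mapping uniformly and almost surely, with no penalty and no bound on the output weights. With a data-driven width, every derivative of an infinitely differentiable mapping is learned at the rate $n^{-1/2+\epsilon}$. The proof rests on a Markov inequality for networks whose constant is polynomial in the width, however much the hidden units cancel. If the output weights are bounded by the sample size, then smoothness $s>m+r/2$ suffices for derivatives of order $m$ in $r$ inputs, and the minimax rate is attained up to logarithms. The inputs may depend on past errors.*

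**Keywords**—Derivative estimation, Least squares, Markov inequality, Nonlinear autoregression.

## 1. INTRODUCTION

Hornik, Stinchcombe, and White (1990) showed that single hidden-layer networks can approximate a mapping together with its derivatives. Gallant and White (1992, Theorem 3.3), hereafter GW, showed that such approximations can be learned from noisy values of the mapping alone. Their argument uses compactness. The investigator must know a bound $B$ on a higher Sobolev norm of the mapping, and must impose that bound on the network during training. GW remark that the bound does not bind in practice when the number of weights is moderate, but their theorem does not cover training without it.

Later work has supplied rates of convergence. Chen and White (1999) and Shintani and Linton (2004) use bounded output weights and Fourier moment conditions. Ding, Duan, Jiao, and Yang (2024) and Xu and Yang (2026) penalize the gradient. The gradient rate of the latter paper matches the minimax rate, up to logarithms, only at smoothness two. Xu and Yang also report near-minimax rates obtained by Atchadé and Mukherjee with a higher order Sobolev penalty. Peng (2026) obtains uniform rates for the mapping itself with regularized or specially structured ReLU networks. Fu and Wang (2026) observe numerically that sigmoidal networks fitted to function values have accurate derivatives.

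In this paper we prove that limiting the width is enough. Our main result (Theorem 3.3) gives the conclusion of GW, with a rate, for logistic networks whose input weights are trained within an arbitrary fixed ball and whose output weights are unrestricted. We know of no earlier result on learning derivatives in this setting. Theorem 3.4 chooses the width from the data. These two theorems need many derivatives. Theorem 3.5 adds a loose bound on the output weights, of the kind used by White (1990). It removes the Sobolev constraint under less smoothness than GW assume for Sobolev exponents $p\le2$, and it gives minimax rates up to logarithms.

We also drop the independence of errors and inputs. In other respects we assume more than GW: the activation is logistic, the domain is Lipschitz, and the inputs fill the domain at a quantified rate.

## 2. HEURISTICS

The training data are

$$y_t=g^*(x_t)+e_t,\qquad t=1,2,\dots,$$

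with inputs in $X$, the closure of a bounded Lipschitz domain in $R^r$. We write

$$\|g\|_{m,\infty}=\max_{|\lambda|\le m}\sup_X|D^\lambda g|,\qquad \|g\|_{m,p}=\Big[\sum_{|\lambda|\le m}\int_X|D^\lambda g|^p\Big]^{1/p},$$

and $\|g\|_\infty=\|g\|_{0,\infty}$. The empirical distribution of $x_1,\dots,x_n$ is $\mu_n$, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ are the empirical norm and inner product. Thus $\langle e,g\rangle_n=n^{-1}\sum_{t\le n}e_tg(x_t)$. A Euclidean ball is denoted $B(x,\rho)$, and $\mathcal P_\ell$ is the space of polynomials of degree at most $\ell$ in each variable. Positive constants $C,c$ may change from line to line and never depend on the sample size or the width.

Let $G(w)=1/(1+e^{-w})$ and $\tilde x=(1,x')'$. The networks to be trained are

$$\mathcal G(K,A)=\Big\{\sum_{j=1}^K\beta_jG(\tilde x'\gamma_j):\ \beta_j\in R,\ |\gamma_j|\le A\Big\}.$$

The criterion is $L_n(g)=n^{-1}\sum_{t\le n}[y_t-g(x_t)]^2$. Its infimum need not be attained, so we call $\hat g_n$ a *least squares estimate* over a class if it belongs to the class and comes within $1/n$ of the infimum there. Our conclusions hold simultaneously for all such estimates.

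Least squares controls $\|\hat g_n-g_K\|_n$, where $g_K$ is a network close to $g^*$. For a linear series estimator, one passes from this norm to derivatives by an inverse inequality (Newey, 1997). We follow the same plan. The difference $\hat g_n-g_K$ is a network with $2K$ units, so we need to know that a network with small values has small derivatives.

The difficulty is cancellation. Nearly identical units with enormous output weights can produce a function that resembles none of them. Moreover, the constant in the inverse inequality must grow only polynomially in $K$, because the approximation error decreases only polynomially. We obtain such a constant by examining the poles of the network in the complex plane.

## 3. MAIN RESULT

For $K\ge2$ put $N_K=K^2\log K$. The following result says that a network with $K$ units behaves like a polynomial of degree $N_K$, whatever its output weights.

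**THEOREM 3.1.** Fix $A>0$ and an integer $m\ge0$. There are $C,c>0$ such that, for all $K\ge2$, $u\in\mathcal G(K,A)$ and integers $\ell\ge CN_K$, some $P\in\mathcal P_\ell$ satisfies

$$\|u-P\|_{m,\infty}\le e^{-c\ell}\|u\|_\infty.\tag{1}$$

Moreover,

$$\|u\|_{m,\infty}\le CN_K^{2m}\|u\|_\infty.\qquad\blacksquare\tag{2}$$

The proof is in the Mathematical Appendix. Inequalities of this type are known for exponential sums (Borwein & Erdélyi, 1996). Polynomial approximation of analytic networks with an error proportional to $\sum|\beta_j|$ is standard (see Attali, 2026). The point of (1) is that the error is proportional to $\|u\|_\infty$, which can be arbitrarily smaller. The example $G(ax)$ with $a\to\infty$ shows that (2) fails without a bound on the input weights.

We next pass from the uniform norm to the empirical norm. Suppose that

$$\mu_n(B(x,\rho))\ge c_0\rho^r\qquad\text{for all }x\in X,\ \rho_n\le\rho\le1,\tag{3}$$

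where $\rho_n\to0$. Since $X$ is Lipschitz, there is a nondegenerate simplex $\Sigma\subset B(0,1)$ with a vertex at the origin such that each $x\in X$ has $x+O_x\Sigma\subset X$ for some orthogonal matrix $O_x$.

Let $u\in\mathcal G(2K,A)$, and let $|u|$ attain its maximum at $x$. By (2) with $m=1$, we have $|u|\ge\|u\|_\infty/2$ on $x+cN_K^{-2}O_x\Sigma$. This set contains a ball of radius $c_1N_K^{-2}$. Call $K$ *admissible* if $N_K^2\rho_n\le c_1$. For admissible $K$, (3) gives $\|u\|_n^2\ge cN_K^{-2r}\|u\|_\infty^2$, and hence

$$\|u\|_{m,\infty}\le CN_K^{2m+r}\|u\|_n,\qquad u\in\mathcal G(2K,A).\tag{4}$$

Note that (3) places a data point in each of $c\rho_n^{-r}$ disjoint balls. Thus $\rho_n\ge cn^{-1/r}$, and every admissible $K$ has $N_K^r\le C\sqrt n$.

Now consider the noise. Suppose that, for some filtration $\{\mathcal F_t\}$, the input $x_t$ is $\mathcal F_{t-1}$-measurable, $e_t$ is $\mathcal F_t$-measurable, and

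$$E(e_t\mid\mathcal F_{t-1})=0,\qquad E(e_t^2\mid\mathcal F_{t-1})\le\sigma_e^2<\infty.\tag{5}$$

Let $T=T(n)$ be the least power of two that is at least $n$. The next result is a variant of the martingale bound of Lai and Wei (1982). It too is proved in the Appendix.

**THEOREM 3.2.** Suppose (5) holds. For each power of two $T$, let $\mathcal V_T$ be a nonrandom family of at most $\log_2T$ linear spaces of bounded Borel functions on $X$, each of dimension at most $T$. Then almost surely, for all large $n$, we have $\|e\|_n\le\log T$ and

$$|\langle e,v\rangle_n|\le\Big(\frac{\dim V}{n}\Big)^{1/2}(\log T)^2\big(\|v\|_n+n^{-4}\|v\|_\infty\big)$$

for all $V\in\mathcal V_T$ and $v\in V$. ∎

We apply this to the spaces $\mathcal P_\ell$ with $\ell$ a power of two and $(\ell+1)^r\le T$. Let $K$ be admissible and $u\in\mathcal G(2K,A)$. By (4), $\|u\|_\infty\le C\sqrt n\,\|u\|_n$. By (1), there are a power of two $\ell\le CN_K\log n$ and a $P\in\mathcal P_\ell$ with

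$$\|u-P\|_\infty\le n^{-2}\|u\|_\infty\le Cn^{-3/2}\|u\|_n.$$

For large $n$ we have $(\ell+1)^r\le T$. Bounding $\langle e,P\rangle_n$ by Theorem 3.2 and $\langle e,u-P\rangle_n$ by the Cauchy–Schwarz inequality, we find

$$|\langle e,u\rangle_n|\le C\Delta_n(K)\|u\|_n,\qquad \Delta_n(K)\equiv\Big[\frac{N_K^r(\log n)^{r+4}}{n}\Big]^{1/2}.\tag{6}$$

Almost surely, for all large $n$, this holds for all admissible $K$ and all $u\in\mathcal G(2K,A)$ at once.

For the approximation we use the construction of Mhaskar (1996). Since $G$ is analytic and not a polynomial, there is $b\in(-A,A)$ at which no derivative of $G$ vanishes. Now

$$D_w^\lambda G(b+w'x)\big|_{w=0}=G^{(|\lambda|)}(b)\,x^\lambda.$$

Replace the derivatives by forward differences on the grid $w\in h\{0,\dots,k\}^r$ and let $h\to0$. This shows that every element of $\mathcal P_k$ is a limit, in each norm $\|\cdot\|_{j,\infty}$, of elements of $\mathcal G((k+1)^r,A)$.

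If $g^*\in C^s(R^r)$, the simultaneous Jackson theorem (Bagby, Bos, & Levenberg, 2002) gives $P_k\in\mathcal P_k$ with $\|g^*-P_k\|_{j,\infty}\le Ck^{j-s}$ for $0\le j\le s$. Hence there are $g_K\in\mathcal G(K,A)$ with

$$\|g^*-g_K\|_{j,\infty}\le CK^{-(s-j)/r},\qquad0\le j\le s.\tag{7}$$

Finally, for any functions $g$ and $u$,

$$L_n(g+u)-L_n(g)=\|u\|_n^2-2\langle e,u\rangle_n-2\langle g^*-g,u\rangle_n.\tag{8}$$

Let $\hat g_n$ be a least squares estimate over $\mathcal G(K,A)$ with $K$ admissible. Take $g=g_K$ and $u=\hat g_n-g_K$. The left side of (8) is at most $1/n$, so (6) and (7) give

$$\|u\|_n\le C\,[K^{-s/r}+\Delta_n(K)].$$

We then bound $\|u\|_{m,\infty}$ by (4) and $\|g_K-g^*\|_{m,\infty}$ by (7).

We now state formally the conditions that have been used.

**ASSUMPTION A.1.** The data satisfy $y_t=g^*(x_t)+e_t$ and (5), with $x_t\in X$, the closure of a bounded Lipschitz domain. There are $c_0>0$ and positive, possibly random, $\rho_n\to0$ such that almost surely (3) holds for all large $n$. ∎

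Suppose the inputs and errors are generated as in GW, with $\mu_n\Rightarrow\mu$ almost surely, and $\mu$ has a density bounded away from zero on $X$. Then A.1 holds. For (5), put all the inputs in $\mathcal F_0$. For (3), apply weak convergence to finitely many open balls for each fixed lower limit on $\rho$, and let that limit decrease slowly.

**ASSUMPTION A.2.** The mapping $g^*$ is the restriction to $X$ of an element of $C^s(R^r)$, where $s$ is an integer with $s>2r(2m+r)$. The number $A>0$ is fixed and arbitrary. ∎

We have proved the following.

**THEOREM 3.3.** Suppose Assumptions A.1 and A.2 hold. Let $K_n\ge2$ be possibly random, with $N_{K_n}^2\rho_n\to0$ *a.s.*, and let $\hat g_n$ be a least squares estimate over $\mathcal G(K_n,A)$. Then almost surely, for all large $n$,

$$\|\hat g_n-g^*\|_{m,\infty}\le CN_{K_n}^{2m+r}\big[K_n^{-s/r}+\Delta_n(K_n)\big].$$

In particular, suppose also that $K_n\to\infty$ and $K_n=O(n^\alpha)$ *a.s.* for some $\alpha<1/(8m+6r)$. Then $\|\hat g_n-g^*\|_{m,\infty}\to0$ *a.s.*, and $\sigma(\hat g_n)\to\sigma(g^*)$ *a.s.* for every functional $\sigma$ that is continuous with respect to $\|\cdot\|_{m,\infty}$. ∎

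This justifies the remark of GW for smooth mappings. Apply the theorem with $m'=m+[r/p]+1$ in place of $m$. If $B>\|g^*\|_{m',p}$, then almost surely every least squares estimate eventually satisfies their constraint $\|\hat g_n\|_{m',p}\le B$, although it was never imposed.

Some upper limit on $K_n$ is unavoidable once the constraint is dropped, since a sufficiently wide network interpolates the noise. We do not claim that our limits on $\alpha$ and $s$ are best possible.

The remaining results use a more specific condition on the inputs. It holds for independent inputs with a common density bounded above and away from zero, and for the time series of Section 4.

**ASSUMPTION A.3.** For each $\kappa\in(0,1/r)$, almost surely for all large $n$, we have $c_0\rho^r\le\mu_n(B(x,\rho))\le C_0\rho^r$ for all $x\in X$ and $n^{-\kappa}\le\rho\le1$. ∎

Under A.3, the condition $N_{K_n}^2\rho_n\to0$ follows from the restriction on $\alpha$ in Theorem 3.3. Furthermore, a single rule that charges only for the number of units serves for all $m$ and $s$.

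**THEOREM 3.4.** Suppose Assumptions A.1–A.3 hold. Let $(\hat K,\hat g_n)$ minimize, to within $1/n$,

$$L_n(g)+\Delta_n(K)^2\log n\qquad\text{over }2\le K\le n^{1/(5r)},\quad g\in\mathcal G(K,A).$$

Then almost surely, for all large $n$,

$$\|\hat g_n-g^*\|_{m,\infty}\le(\log n)^C\,n^{-\frac{s-2r(2m+r)}{2(s+r^2)}}.$$

If $g^*\in C^\infty(R^r)$, then almost surely $\|\hat g_n-g^*\|_{m,\infty}=O(n^{-1/2+\epsilon})$ for every $m$ and every $\epsilon>0$. ∎

The exponent $1/2$ cannot be improved even when $g^*$ is known to be constant.

For rougher mappings we let the input weights grow and bound the output weights loosely. No upper limit on the width is then needed. Let $H^s(R^r)$ denote the $L_2$ Sobolev space of real order $s$.

**THEOREM 3.5.** Suppose Assumptions A.1 and A.3 hold, and $g^*$ is the restriction of an element of $H^s(R^r)$ with $s>m+r/2$. Let $A_n=n^\alpha$ with $0<\alpha<1/(2m+2r)$, and let $K_n\ge A_n^r(\log n)^{r+1}$ be possibly random. Let $\hat g_n$ be a least squares estimate over the networks in $\mathcal G(K_n,A_n)$ with $\sum_j|\beta_j|\le n$. Put $\epsilon_n=A_n^{-s}+(A_n^r/n)^{1/2}$. Then almost surely, for all large $n$,

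$$\|\hat g_n-g^*\|_{m,\infty}\le(\log n)^CA_n^{m+r/2}\epsilon_n,\qquad\|\hat g_n-g^*\|_{m,2}\le(\log n)^CA_n^m\epsilon_n.$$

Both bounds tend to zero. For $\alpha=1/(2s+r)$, the second is of order $(\log n)^Cn^{-(s-m)/(2s+r)}$. ∎

Up to the logarithm, the last rate is the optimal one of Stone (1982). Consistency requires no knowledge of $s$ or of any norm of $g^*$. By the Sobolev extension and embedding theorems, the hypothesis on $g^*$ holds throughout the spaces of order $m+[r/p]+1$ used by GW when $1\le p\le2$. For $p>2$ those spaces can contain rougher functions, which we do not cover.

## 4. DETERMINATION OF THE MAP OF A NOISY DYNAMICAL SYSTEM

GW illustrate their theorem by recovering a map from its noise-free iterates. When noise enters the dynamics, the inputs depend on past errors and their independence assumption fails. Consider

$$z_t=g^*(x_t)+e_t,\qquad x_t=(z_{t-1},\dots,z_{t-r})',$$

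with $z_t\in[0,1]$ and $X=[0,1]^r$. Suppose that, given the past $\mathcal F_{t-1}$, the variable $z_t$ has mean $g^*(x_t)$ and a density lying between two positive constants on $[0,1]$. Stationarity is not required. Then (5) holds.

To check A.3, fix $\kappa<\kappa'<1/r$ and divide $X$ into cubes of side $1/\lceil n^{\kappa'}\rceil$. Given $\mathcal F_{t-1}$, the vector $x_{t+r}$ has a density bounded above and away from zero. Along each residue class of $t$ modulo $r$, the conditional probability of visiting a given cube is therefore between two constant multiples of its volume.

By the Chernoff bound, with the moment generating function estimated by successive conditioning, the $\mu_n$-measure of the cube is comparable to its volume except with probability $C\exp(-cn^{1-r\kappa'})$. A union bound over the cubes and the Borel–Cantelli lemma give A.3, and hence A.1. The same argument treats independent inputs.

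Thus, under the smoothness conditions of Theorem 3.4 or 3.5 with $m=1$, we have $\|\hat g_n-g^*\|_{1,\infty}=O(n^{-c})$ almost surely. This suffices for the Jacobian method of estimating the largest Lyapunov exponent (McCaffrey, Ellner, Gallant, & Nychka, 1992).

Let $J_k(g)$ be the product of the Jacobians of $x\mapsto(g(x),x_{(1)},\dots,x_{(r-1)})$ at the first $k$ inputs, where $x_{(i)}$ is the $i$th coordinate. Suppose $k^{-1}\log\|J_k(g^*)\|$ has a finite limit almost surely. Telescoping gives

$$\|J_k(\hat g_n)-J_k(g^*)\|=O(kC^kn^{-c}).$$

If $k=k_n\to\infty$ with $k_n=o(\log n)$, this is $o(\|J_k(g^*)\|)$. Hence $k_n^{-1}\log\|J_{k_n}(\hat g_n)\|$ converges almost surely to the same limit.

## MATHEMATICAL APPENDIX

Write $M(f,\rho)=\max_{|z|\le\rho}|f(z)|$ for complex $z$. Theorem 3.1 follows from a growth estimate in one variable.

Poles have long been used to identify the weights of a network (Albertini, Sontag, & Maillot, 1993; Fefferman, 1994). Bi and Deng (2026) integrate around the poles of units placed on a fixed grid, and Bioli, Gonnella, Marcati, and Pichi (2026) describe colliding units by divided differences. The lemma below uses these devices to obtain a bound that is uniform over all configurations of the units and explicit in $K$.

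**LEMMA.** There is an absolute constant $C$ with the following property. If $K\ge2$ and

$$f(z)=\beta_0+\sum_{j=1}^K\beta_jG(a_jz+b_j)$$

with real $|a_j|\le1$ and $|b_j|\le K$, then $M(f,2)\le e^{CN_K}M(f,1)$.

*Proof.* All constants in this proof are absolute.

*Step 1: Notation.* Since $G(-w)=1-G(w)$, we may change $\beta_0$ and assume that there are at most $K$ units, all with $a_j>0$. If there are none, the claim is trivial. Put $\eta_j=\pi/a_j$ and $\xi_j=-b_j/a_j$. Then

$$f(z)=\beta_0+\sum_jc_j\psi(z;\xi_j,\eta_j),\qquad\psi(z;\xi,\eta)=\frac\pi\eta\,G\Big(\frac{\pi(z-\xi)}\eta\Big),$$

with $c_j=\beta_j/a_j$. The function $\psi$ has simple poles of residue one at $\xi+il\eta$ for odd integers $l$.

Let $d(w)$ be the smaller of 1 and the distance from $w$ to the poles of $G$. The identity $|\cosh(w/2)|^2=\sinh^2(\operatorname{Re}w/2)+\cos^2(\operatorname{Im}w/2)$ gives

$$c\,d(w)\le\frac{|\cosh(w/2)|}{\cosh(\operatorname{Re}w/2)}\le1,\qquad|G(w)|\le\frac C{d(w)}.\tag{9}$$

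Let $Q$ be the $(3K)$th odd prime. By Chebyshev's estimate, $3K\le Q\le CK\log K$. Put

$$\theta=\frac1{8Q^2},\qquad\delta=\frac\theta{2K}.$$

Order the units by increasing $\eta_j$, and cut the list into *clusters* wherever the ratio of consecutive values exceeds $1+\delta$. If $\eta_J$ is the least value in the cluster $J$, then for $j\in J$,

$$\eta_J\le\eta_j\le(1+\delta)^K\eta_J\le(1+\theta)\eta_J,\qquad|\xi_j|\le K\eta_J/2.$$

For $q$ a power of two, the clusters with $\eta_J\in[q,2q)$ form the *block* of scale $q$. We consider only nonempty blocks.

Fix a block. Let $F$ be $\beta_0$ plus the units in this and all later blocks, and let $F^+$ be $\beta_0$ plus the units in later blocks. Put $\varepsilon=\delta q/(4K)$ and

$$Z=\{\xi_j+il\eta_{j'}:\ j,j'\text{ units of }F,\ l\text{ odd}\},\qquad\Omega(\rho)=\{z:|z|\le\rho,\ \operatorname{dist}(z,Z)\ge\varepsilon\}.$$

Choose $R\in[8Qq,9Qq]$ so that the circles $|z|=R$ and $|z|=2R$ both lie in $\Omega(2R)$. This is possible because at most $20K^2Q$ points of $Z$ have modulus at most $19Qq$, each excludes a set of $R$ of measure at most $3\varepsilon$, and $60K^2Q\varepsilon<Qq$.

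*Step 2: Later units cannot cancel a cluster.* Let $J$ be a cluster in the block, and $f_J$ the sum of its units. Let $F_J$ be the sum of $\beta_0$, $f_J$ and all later clusters. We claim that

$$\sup_{\Omega(2R)}|f_J|\le K^{CK}S_J,\qquad S_J\equiv\sup_{\Omega(R)}|F_J|.\tag{10}$$

For this step only, rescale $z$, and with it the $c_j$, so that $\eta_J=1$. Then $1/2<q\le1$, $4Q<R\le9Q$ and $K^{-C}\le\varepsilon\le\delta/(4K)$. Let $\bar\eta=\max_{j\in J}\eta_j$, and for each odd prime $p\le Q$ put

$$I_p=[\,p-\delta,\ p\bar\eta+\delta\,].$$

For $j\in J$, the only odd multiple of $\eta_j$ in $I_p$ is $p\eta_j$.

Say that a unit $j'$ of a later cluster *spoils* $p$ if $l\eta_{j'}\in I_p$ for some odd $l$. Since $\eta_{j'}>(1+\delta)\bar\eta$, this forces $0<l<p$. It also gives $|l\eta_{j'}-p|\le2p\theta$, and so

$$|l/p-1/\eta_{j'}|\le2\theta.$$

Two fractions in $(0,1)$ with distinct prime denominators at most $Q$ differ by at least $Q^{-2}=8\theta$. Each unit therefore spoils at most one prime, and at least $2K$ primes are unspoiled.

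For an unspoiled $p$, draw a rectangle as follows. Its horizontal sides have heights in $(p-\delta,p)$ and $(p\bar\eta,p\bar\eta+\delta)$, at distance at least $\varepsilon$ from all the heights $l\eta_j$ of units of $F$. Its vertical sides have abscissas in $\pm(K,K+\delta)$, at distance at least $\varepsilon$ from all their $\xi_j$. Such sides exist, because each unit excludes measure at most $2\varepsilon$ from each of the four intervals, and $2K\varepsilon<\delta$.

The boundary of the rectangle lies in $\Omega(R)$. The only poles of units of $F_J$ inside it are $\xi_j+ip\eta_j$, $j\in J$. Integrating $z^kF_J(z)$ around it gives

$$\Big|\sum_{j\in J}c_j(\xi_j+ip\eta_j)^k\Big|\le K^{CK}S_J,\qquad0\le k\le2K-2.$$

The sum is a polynomial in $p$ of degree at most $2K-2$, and we have bounded it at $2K-1$ distinct integers in $[1,Q]$. The Lagrange basis polynomials for these integers have coefficients of modulus at most $(1+Q)^{2K}$. The coefficient of $p^{k_2}$ in the sum is $\binom k{k_2}i^{k_2}\sum_Jc_j\xi_j^{k-k_2}\eta_j^{k_2}$. Hence

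$$\Big|\sum_{j\in J}c_j\xi_j^{k_1}\eta_j^{k_2}\Big|\le K^{CK}S_J,\qquad0\le k_1,k_2\le K-1.\tag{11}$$

Now fix $z\in\Omega(2R)$. For $j,j'\in J$, the point $\pi(z-\xi_j)/\eta_{j'}$ is at distance at least $\varepsilon$ from the poles of $G$. Complex changes in $\xi_j$ and $\eta_{j'}$ of size at most $\varepsilon'=c\varepsilon/Q$ move this point by at most $\varepsilon/2$.

Let $U_1$ and $U_2$ be the unions of the closed discs of radius $\varepsilon'$ about the $\xi_j$ and the $\eta_j$, $j\in J$, respectively. By (9), $\psi(z;\cdot,\cdot)$ is holomorphic near $U_1\times U_2$ and bounded on that set by $C/\varepsilon$.

Let $P_z$ be its tensor product interpolating polynomial at the distinct values of the $\xi_j$ and of the $\eta_j$. It has degree less than $K$ in each variable. Each coefficient in its Newton form is a divided difference

$$\frac1{(2\pi i)^2}\oint_{\partial U_1}\oint_{\partial U_2}\frac{\psi(z;\xi,\eta)}{\prod(\xi-\xi_j)\prod(\eta-\eta_j)}\,d\eta\,d\xi,$$

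with at most $K$ factors in each product. Every factor has modulus at least $\varepsilon'\ge K^{-C}$, and each contour has length at most $2\pi K\varepsilon'$. So these coefficients are at most $K^{CK}$, however close together the nodes are.

The nodes have modulus at most $K$, so the monomial coefficients of $P_z$ are also at most $K^{CK}$. Since $f_J(z)=\sum_Jc_jP_z(\xi_j,\eta_j)$, (11) gives (10).

*Step 3: Removing a block.* Suppose the block has $\nu$ clusters. Apply (10) to them in increasing order, subtracting each from $F$ in turn. With $S=\sup_{\Omega(R)}|F|$ and $W=K^{CK\nu}$, this gives

$$\sup_{\Omega(2R)}|F-F^+|\le WS,\qquad\sup_{\Omega(R)}|F^+|\le WS.\tag{12}$$

Let

$$\Phi(z)=\prod_{j\text{ in }F}\frac{\cosh((a_jz+b_j)/2)}{\cosh(b_j/2)},$$

and define $\Phi^+$ likewise from the units of $F^+$. Then $H=F\Phi$ and $H^+=F^+\Phi^+$ are entire.

On $\Omega(2R)$ we have $d(a_jz+b_j)\ge\varepsilon/(2R)\ge K^{-C}$ for each unit of $F$. Indeed, $d=1$ if $2a_jR\le1$, and otherwise the distance to the poles is at least $a_j\varepsilon\ge\varepsilon/(2R)$. By (9), both $|\Phi|$ and $|\Phi^+|$ lie between $e^{-\Lambda}$ and $e^\Lambda$ on $\Omega(2R)$, where

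$$\Lambda=R\sum_{j\text{ in }F}a_j+CK\log K.$$

Suppose $M(H^+,2R)\le e^{E^+}M(H^+,R)$ with $E^+\ge0$. By (12), $|F^+|\le e^{2\Lambda+E^+}WS$ on $|z|=2R$. Also $S\le e^\Lambda M(H,R)$. Using (12) once more,

$$M(H,2R)\le e^EM(H,R),\qquad E=E^++4\Lambda+\log(2W).$$

By Hadamard's three circles theorem, $\log M(H,\rho)$ is convex in $\log\rho$ unless $H\equiv0$. In either case,

$$M(H,2\rho)\le e^EM(H,\rho)\qquad\text{for all }0<\rho\le R.\tag{13}$$

*Step 4: Induction over the blocks.* For the last block $H^+$ is constant, and we take $E^+=0$. The function $H$ of a block is the function $H^+$ of the preceding block, whose radius $R$ is smaller. So (13) carries the induction back to the first block, where $F=f$.

There are at most $K$ clusters, so the terms $\log(2W)$ sum to at most $CK^2\log K$. A unit $j$ occurs in $F$ only at scales $q\le\eta_j$. The terms $\Lambda$ therefore sum to at most

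$$\sum_j\sum_{q\le\eta_j}\frac{9\pi Qq}{\eta_j}+CK^2\log K\le18\pi QK+CK^2\log K\le CN_K.$$

Apply (13) to the first block with $\rho=1$. On $|z|\le2$ we have $d(a_jz+b_j)=1$, so $e^{-CK}\le|\Phi|\le e^{CK}$ there. The lemma follows. ∎

*Proof of Theorem 3.1.* We may assume $A\ge1$. For $0<\tau\le1$, the two constants theorem provides $\omega=\omega(\tau)\in(0,1)$ such that

$$M(f,1)\le M(f,2)^{1-\omega}\Big(\max_{[-\tau,\tau]}|f|\Big)^\omega$$

for all $f$ holomorphic near $|z|\le2$. For $f$ as in the lemma, it follows that

$$M(f,2)\le e^{CN_K/\omega}\max_{[-\tau,\tau]}|f|.\tag{14}$$

Let $x$ range over a fixed ball of $R^r$, and let $v$ be a real unit vector. Then $f(z)=u(x+zv/A)$ has slopes at most one and biases bounded by a constant. After we add units with zero weight, which changes $N_K$ by at most a constant factor, (14) applies to $f$.

Choose a ball $B(x_0,\tau/A)\subset X$. Taking $x=x_0$ and all $v$ gives $|u|\le e^{CN_K}\|u\|_\infty$ on $B(x_0,2/A)$. Taking $x=x_0+(k-1)v/A$ and $\tau=1$ extends a bound on $B(x_0,k/A)$ to $B(x_0,(k+1)/A)$, at the cost of a factor $e^{CN_K}$. A fixed number of steps reaches any fixed real ball. Finally, taking $v=y/|y|$ and $z=iA|y|$ gives

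$$|u(x+iy)|\le e^{CN_K}\|u\|_\infty$$

for $x$ in any fixed ball and $|y|\le2/A$.

Thus $u$ is holomorphic, with this bound, on a fixed product of Bernstein ellipses about a cube containing $X$. Its tensor Chebyshev coefficient of multi-index $k$ is therefore at most $Ce^{CN_K-c|k|}\|u\|_\infty$. The derivatives of the Chebyshev polynomials grow polynomially in the degree. Truncation at degree $\ell\ge CN_K$ in each variable gives (1), after adjusting the constants.

Markov's inequality on a convex body $S$ states that $\max_S|\nabla P|\le C_S(\deg P)^2\max_S|P|$ (Wilhelmsen, 1974). Applied repeatedly on the simplices $x+O_x\Sigma$, it gives $\|P\|_{m,\infty}\le C\ell^{2m}\|P\|_\infty$ for $P\in\mathcal P_\ell$. Together with (1) for $\ell=\lceil CN_K\rceil$, this proves (2). ∎

*Proof of Theorem 3.2.* Fix $T$ and $V\in\mathcal V_T$ of dimension $D\ge1$. By Auerbach's lemma, $V$ has a basis $\phi=(\phi_1,\dots,\phi_D)'$ of functions of supremum norm one such that $v=\vartheta'\phi$ implies $\max_k|\vartheta_k|\le\|v\|_\infty$. For $0\le n\le T$ put

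$$S_n=\sum_{t\le n}e_t\phi(x_t),\qquad W_n=T^{-9}I+\sum_{t\le n}\phi(x_t)\phi(x_t)',\qquad Q_n=S_n'W_n^{-1}S_n.$$

The matrix $W_n$ is $\mathcal F_{n-1}$-measurable and dominates $W_{n-1}$. So (5) gives

$$E(Q_n\mid\mathcal F_{n-1})\le Q_{n-1}+\sigma_e^2\,\phi(x_n)'W_n^{-1}\phi(x_n).$$

The last quadratic form equals $1-\det W_{n-1}/\det W_n$, which is at most $\log(\det W_n/\det W_{n-1})$. The trace bound gives $\det W_n/\det W_0\le(1+T^{10})^D$. Hence

$$Q_n+\sigma_e^2\big[D\log(1+T^{10})-\log(\det W_n/\det W_0)\big]$$

is a nonnegative supermartingale that dominates $Q_n$. By the maximal inequality,

$$P\Big(\max_{n\le T}Q_n>D(\log T)^4\Big)\le C(\log T)^{-3}.$$

These probabilities are summable over $V\in\mathcal V_T$ and over powers of two $T$. Outside these events, the Cauchy–Schwarz inequality gives

$$|\vartheta'S_n|^2\le Q_n\,\vartheta'W_n\vartheta\le D(\log T)^4\big(n\|v\|_n^2+T^{-8}\|v\|_\infty^2\big).$$

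Also $P(\sum_{t\le T}e_t^2>T(\log T)^2/2)\le2\sigma_e^2(\log T)^{-2}$, which is summable over powers of two. Since $T/2<n\le T$, the Borel–Cantelli lemma gives both assertions. ∎

*Proof of Theorem 3.4.* By A.3 with $\kappa\in(4/(5r),1/r)$, all the candidate widths are admissible for large $n$. Put $K_0=\lceil n^{r/(2(s+r^2))}\rceil$. Since $s>2r^2$, this is a candidate for large $n$. It also satisfies $K_0^{-s/r}\le\Delta_n(K_0)$.

Write $\Delta_0=\Delta_n(K_0)$, $\hat\Delta=\Delta_n(\hat K)$ and $u=\hat g_n-g_{K_0}$. Then $u\in\mathcal G(2\max(\hat K,K_0),A)$. By the definition of the rule and (6)–(8),

$$\|u\|_n^2+\hat\Delta^2\log n\le C(\hat\Delta+\Delta_0)\|u\|_n+\Delta_0^2\log n+1/n.$$

The first term on the right is at most $\frac12\|u\|_n^2+C\hat\Delta^2+C\Delta_0^2$. So, for large $n$,

$$\|u\|_n^2+\hat\Delta^2\log n\le C\Delta_0^2\log n.$$

In particular $N_{\hat K}\le CN_{K_0}$. Now (4) and (7) give

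$$\|\hat g_n-g^*\|_{m,\infty}\le CN_{K_0}^{2m+r}\Delta_0\sqrt{\log n},$$

which is the stated bound. The rule does not involve $s$ or $m$, so the last assertion follows by taking $s$ large. ∎

*Proof of Theorem 3.5.* Write $A=A_n$, and take $n$ large throughout.

*Local polynomials.* Put $h=1/(2rT^\alpha)$, which is comparable to $1/A$. A unit with $|\gamma|\le A$ is holomorphic and bounded by an absolute constant on the complex polydisc of radius $2h$ about any real point $x$. By Cauchy's estimates, we can choose $\ell=\lceil C\log T\rceil$ so that its Taylor polynomial in $\mathcal P_\ell$ at $x$ has error at most $n^{-4}$ on $x+[-h,h]^r$, in all derivatives of order at most $m$.

Cover $X$ by disjoint half-open grid cubes of side $h$. Let $\Pi$ be the linear operator that replaces a function, on each cube, by its Taylor polynomial at the center. Its range lies in a space $V$ that depends only on $T$, with $\dim V\le C(A\log n)^r\le T$.

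*Approximation.* We use a band-limited integral representation, as do Fu and Wang (2026). Let $g_A$ be obtained by restricting the Fourier transform of $g^*$ to $|\omega|\le A$, and put $w=g^*-g_A$. Plancherel's theorem and the Cauchy–Schwarz inequality give

$$\|w\|_{m,2}\le CA^{m-s},\qquad\|w\|_{m,\infty}\le CA^{m+r/2-s}.\tag{15}$$

For $s>r/2$, the local Sobolev inequality bounds the sum of the squared suprema of a function over the unit grid cubes by a constant times its squared $H^s$ norm. After rescaling, the corresponding sum for $w$ over cubes of side $1/A$ is at most $CA^{r-2s}$. By A.3 each such cube has $\mu_n$-measure at most $CA^{-r}$. Thus $\|w\|_n\le CA^{-s}$.

Let $X\subset B(0,R_0)$ and $a=A/(R_0+2)$. For a unit vector $v$ and $0<\tau\le A$, the characteristic function of the logistic density gives

$$\frac{\pi\tau/a}{\sinh(\pi\tau/a)}\,e^{i\tau v'x}=\int e^{i\tau b}\,aG'(a(v'x-b))\,db.$$

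The factor on the left is bounded away from zero. Restricting the integral to $|b|\le R_0+1$ changes it by at most $Ca^me^{-a}$ in the norm $\|\cdot\|_{m,\infty}$. Integration by parts writes the restricted integral as a mixture of units with $|\gamma|\le A$ and total variation at most $CA$.

The Fourier transform of $g^*$ is integrable, since $s>r/2$. Integrating over $\omega=\tau v$ and taking real parts, we obtain a signed mixture $\bar g$ of such units, of total variation $M_0\le CA$, with $\|g_A-\bar g\|_{m,\infty}\le n^{-3}$.

Now $\Pi\bar g$ lies in the convex hull of the compact set $\{\pm M_0\Pi G(\tilde x'\gamma):|\gamma|\le A\}$. By Carathéodory's theorem, $\Pi\bar g=\Pi g_n$ for a network $g_n$ with at most $\dim V+1\le K_n$ units and $\sum|\beta_j|\le M_0\le n$. This network is feasible, and $\|g_A-g_n\|_{m,\infty}\le3n^{-3}$.

*Estimation.* Let $u=\hat g_n-g_n$. Its output weights have absolute sum at most $2n$, so $\|u-\Pi u\|_\infty\le2n^{-3}$ and $\|\Pi u\|_\infty\le3n$. Theorem 3.2, applied to $V$, gives

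$$|\langle e,u\rangle_n|\le(\log n)^C(A^r/n)^{1/2}\|u\|_n+1/n.$$

By (8) with $g=g_n$, we obtain $\|u\|_n\le(\log n)^C\epsilon_n$.

*Derivatives.* Fix $x\in X$. Let $P\in\mathcal P_\ell$ be the Taylor polynomial of $u$ at $x$, and let $S=x+hO_x\Sigma$. By Markov's inequality, $|P|\ge\frac12\max_S|P|$ on a ball in $S$ of radius $ch\ell^{-2}$. Assumption A.3 applies to this ball because $\alpha<1/r$. Hence

$$\max_S|P|^2\le Ch^{-r}\ell^{2r}\int_SP^2\,d\mu_n.$$

Apply Markov's inequality again, and use $D^\lambda u(x)=D^\lambda P(x)$ together with $|u-P|\le2n^{-3}$ on $S$. For $|\lambda|\le m$ this gives

$$|D^\lambda u(x)|^2\le(\log n)^CA^{2m+r}\int_{B(x,h)}u^2\,d\mu_n+n^{-4}.$$

Taking the supremum over $x$ gives $\|u\|_{m,\infty}\le(\log n)^CA^{m+r/2}\epsilon_n$. Integrating over $x$ instead, and using Fubini's theorem, gives $\|u\|_{m,2}\le(\log n)^CA^m\epsilon_n$. With (15), these are the stated bounds. They tend to zero because $s>m+r/2$ and $\alpha(m+r)<1/2$. ∎
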